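# Estimating a Frontier When Observation Error Has Exponentially Bounded Tails but Unknown Shape

Claude

*Autonomous unpublished manuscript*

In frontier analysis an observation equals a boundary value, minus a nonnegative inefficiency, plus an independent error with zero mean. We study this model without assuming that the error is parametric, symmetric, or vanishingly small. For errors whose Laplace transform is finite and zero-free in a strip, we characterize the pairs of inefficiency distributions that can produce the same data, up to an arbitrarily small narrowing of the strip. If their own transforms are finite there, they are exactly the pairs with the same complex zeros in the strip. This leads to estimators that are consistent at a fixed noise level. If inefficiency is an arbitrary mixture of exponentials with rates in a compact interval of $(0,\infty)$, and the error has a bounded exponential moment of order above these rates, the frontier is estimable at a polynomial rate. In smooth, light-tailed parametric families of inefficiency it is estimable at rate $n^{-1/2}$, at generic parameter values, if the error transform is finite in a wide enough strip and nonzero on a suitable rectangle. Under further regularity conditions the estimator is efficient. For half-normal inefficiency with scale in $[\tau_0,\tau_1]$ and error tails of order $e^{-a|z|}$, identification fails when $a\tau_0\le\xi\approx1.916$. Above this threshold, under a nonvanishing condition on the error transform and for $a\tau_0\ne2\xi$, the minimax rate is $n^{-\min\{1/2,\,1-\xi/(a\tau_0)\}}$.

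KEY WORDS: Asymmetric error; Blind deconvolution; Identifiability; Laplace transform; Minimax rate; Semiparametric efficiency; Stochastic frontier.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent copies of

$$X=\theta-U+Z, \tag{1}$$

where the inefficiency $U$ is nonnegative and has 0 in its support, and the error $Z$ is independent of $U$ and has mean 0. The quantity to be estimated is the frontier $\theta$. The distribution of $Z$ is unknown.

Hall and Simar (2002) pointed out that $\theta$ is then not identifiable in general, and that errors in productivity data are often skewed in the same direction as inefficiency. They therefore let the error standard deviation $\sigma$ tend to 0. Centering the error at its mode, they obtained an estimator with asymptotic bias $O(\sigma^2)$, which they reduced to $O(\sigma^3)$ under a condition close to symmetry. For fixed $\sigma$ their method is in general consistent only if the density of $U$ is flat near 0. This leaves a basic question. When the error is fixed and may be skewed, what can still be learned about the inefficiency?

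We answer in terms of Laplace transforms. Suppose that the transform of the error is finite and has no zeros in a vertical strip of the complex plane. Adding the error cannot then move the zeros or singularities, within the strip, of the transform of $U$. Our first theorem shows that essentially nothing else survives. In particular, two inefficiency distributions whose transforms are finite and have the same zeros in the strip can always be confounded by errors that are admissible in any narrower strip. These errors can even be taken smooth and unimodal.

Some restriction on $U$ is therefore necessary, but flatness is far from the only one that suffices. We treat two others.

The first is nonparametric: $U$ is any mixture of exponential distributions with rates in $[\lambda_0,\lambda_1]\subset(0,\infty)$. If $E(e^{a|Z|})$ is bounded for some $a>\lambda_1$, then $\theta$ can be estimated at a polynomial rate, with no other condition on the error. For $a<\lambda_1$ identification can fail.

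The second is that $U$ belongs to a smooth parametric family whose transforms are entire functions of finite order. At generic parameter values, and at all interior values in a scale family, finitely many zeros determine the parameter. We obtain a root-$n$ consistent estimator when the error has enough exponential moments and its transform does not vanish on a rectangle containing those zeros. For densities such as the half-normal and truncated normal, the estimator is efficient if it uses all the zeros that the moment condition allows. For scale families such as the half-normal we also find the exact error tail weight at which identification breaks down. On the identified side we find the minimax rate, apart from one borderline case.

Each of the five inefficiency models in Hall and Simar's simulation study is of one of these two types.

Stochastic frontier analysis began with parametric models for both $U$ and $Z$ (Aigner, Lovell, and Schmidt 1977). Goldenshluger and Tsybakov (2004) studied endpoint estimation with a known error distribution, and Kneip, Simar, and Van Keilegom (2015) allowed normal errors of unknown variance. Rates under normal errors are logarithmic, as they are in the related scale problem of Butucea and Matias (2005). Delaigle and Hall (2016) treated deconvolution with an unknown symmetric error. Closest to our parametric results is the work of Florens, Simar, and Van Keilegom (2020), who combined a flexible parametric model for $U$ with an unknown error. Their method depends on symmetry, which removes the error from the odd cumulants. Asymmetric errors of unknown form have been handled by using multivariate data with independent error components (Gassiat, Le Corff, and Lehéricy 2022; Capitao-Miniconi, Gassiat, and Lehéricy 2023) or panel data (e.g., Ben-Moshe and Genesove 2026). We use a single univariate sample.

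The fact that zeros survive convolution has long been used in blind image restoration (Cannon 1976; Lane and Bates 1987). Belomestny and Goldenshluger (2021) analyzed the effect of zeros of a known error transform. Xiao et al. (2026) used real and complex zeros to construct shift-invariant moment conditions in independent component analysis. Our contributions are the converse, that the zeros exhaust what is identifiable, and the resulting theory of estimation for frontiers.

## 2. METHODOLOGY FOR UNIVARIATE DATA

### 2.1 A Simple Case: Inefficiency of Known Shape

For complex $t$ write $M(t)=E(e^{tU})$, $N(t)=E(e^{-tZ})$, and $L(t)=E(e^{-tX})$. Wherever these expectations exist,

$$L(t)=e^{-t\theta}M(t)N(t). \tag{2}$$

Suppose that $U=\tau U_0$, where $U_0$ has a known transform $M_0$, and let $t_1$ be a complex zero of $M_0$. Then

$$E\{\exp(-t_1X/\tau)\}=0 \tag{3}$$

for every $\theta$ and every error with the required exponential moment. This is an estimating equation for $\tau$ in which the error does not appear. Once $\tau$ is found, $\theta=E(X)+\tau E(U_0)$.

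Equation (3) can mislead if $N$ has zeros of its own. Some condition is unavoidable here, because the error might contain a rescaled copy of $-U_0$, and the two copies could then be exchanged. The counterexample of Hall and Simar (2002, sec. 1), a sum of uniform variables on different scales and a normal variable, is of this kind.

Put $\mathcal S_a=\{t:|\operatorname{Re}t|<a\}$. Let $\mathcal G_a$ be the class of error distributions with mean 0 for which $N$ is finite and nonzero throughout $\mathcal S_a$. It contains every centered infinitely divisible distribution whose transform is finite on $\mathcal S_a$ (Lukacs 1970, sec. 8.4). Examples are the normal, asymmetric Laplace, logistic, Gumbel, and gamma distributions. None of our estimators needs $N$ to be nonzero on more than a bounded set.

### 2.2 Which Distributions Can Be Told Apart

Let $U_1$ and $U_2$ have transforms $M_1$ and $M_2$. We say that they are *confounded by* $\mathcal G_b$ if there are constants $\theta_j$ and errors $Z_j$, independent of $U_j$ and with distributions in $\mathcal G_b$, such that

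$$\theta_1-U_1+Z_1\quad\text{and}\quad\theta_2-U_2+Z_2\quad\text{have the same distribution.} \tag{4}$$

If the means are finite, then (4) implies $\theta_1-\theta_2=E(U_1)-E(U_2)$. Throughout, zeros are counted with multiplicity.

**Theorem 1.** *Let $0<a\le\infty$. For arbitrary $U_1$ and $U_2$ the following are equivalent.*

*(a) For every $b<a$, $U_1$ and $U_2$ are confounded by $\mathcal G_b$.*

*(b) On the imaginary axis $M_1=RM_2$, where $R$ is analytic and zero-free on $\mathcal S_a$ and, for every $b<a$, is a ratio of bounded analytic functions on $\mathcal S_b$.*

*If $M_1$ and $M_2$ are finite on $\mathcal S_a$, then both are equivalent to the following.*

*(c) $M_1$ and $M_2$ have the same zeros in $\mathcal S_a$.*

*When (a) holds, the errors in (4) can be chosen to have infinitely differentiable unimodal densities.*

The proof is in Appendix A.1. Now take any class of inefficiency distributions, parametric or not, with transforms finite on $\mathcal S_a$. If the zeros in $\mathcal S_a$ determine $E(U)$ within the class, then $\theta$ is identifiable under $\mathcal G_a$. If they do not, then $\theta$ is not identifiable under $\mathcal G_b$ for any $b<a$.

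### 2.3 An Exact Formula for Mixtures of Exponentials

Part (b) shows that singularities of $M$ carry information too. Let $U$ have density $\int\lambda e^{-\lambda u}\,Q(d\lambda)$, where $Q$ is an arbitrary distribution on $I=[\lambda_0,\lambda_1]$ and $0<\lambda_0<\lambda_1$. This is the exponential frontier model with unobserved heterogeneity among firms. The formula

$$M(t)=\int\frac{\lambda}{\lambda-t}\,Q(d\lambda) \tag{5}$$

continues $M$ analytically to the complement of $I$. If $E(e^{a|Z|})<\infty$ with $a>\lambda_1$, then (2) continues $L$ to $\mathcal S_a\setminus I$. We show in Appendix A.2 that, for any sufficiently tight positively oriented contour $\Gamma$ around $[0,\lambda_1]$,

$$\theta=-\frac1{2\pi i}\oint_\Gamma\frac{L'(t)}{t\,L(t)}\,dt. \tag{6}$$

This is a splitting of Wiener–Hopf type. The right side depends only on the distribution of $X$. No assumption about zeros of $N$ is needed, because $N$ is positive on the real axis.

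### 2.4 Estimators

Define $\hat L(t)=n^{-1}\sum_ie^{-tX_i}$.

For the mixture model, fix $B>1$ and let $\mathcal P_1$ be the set of models (1) that satisfy (5), $|\theta|\le B$, and $E(e^{a|Z|})\le B$. Choose a member whose transform $\check L$ minimizes $\sup_{|y|\le a}|\check L(iy)-\hat L(iy)|$ to within $n^{-1}$. The choice is measurable if made from a countable dense subset. Let $\check\theta$ be the frontier of the chosen model.

Now suppose that $U$ has density $p_\eta$, transform $M_\eta$, and mean $\mu(\eta)$, where $\eta\in H\subset\mathbb R^k$. Fix a rectangle $\Omega=\{|\operatorname{Re}t|<b,\ |\operatorname{Im}t|<b_1\}$ with boundary $\Gamma$. For an analytic function $F$, let $\nu(F)$ be the number of its zeros in $\Omega$, and $s_j(F)$ the sum of their $j$th powers. If $F$ does not vanish on $\Gamma$, then

$$s_j(F)=\frac1{2\pi i}\oint_\Gamma t^j\,\frac{F'(t)}{F(t)}\,dt. \tag{7}$$

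These sums are real for all our transforms, and using them avoids having to label the zeros. The influence function of $s_j(\hat L)$ is

$$\chi_j(x)=-\frac{j}{2\pi i}\oint_\Gamma\frac{t^{j-1}e^{-tx}}{L(t)}\,dt. \tag{8}$$

Let $\hat\chi_j$ be (8) with $\hat L$ in place of $L$, and put $\hat\nu=\nu(\hat L)$. Let $\hat S$ be the sample covariance matrix of the vectors $(X_i,\hat\chi_1(X_i),\dots,\hat\chi_{\hat\nu}(X_i))$. Define

$$\hat T=\big(\bar X,s_1(\hat L),\dots,s_{\hat\nu}(\hat L)\big)^{\mathrm T},\qquad m(\theta,\eta)=\big(\theta-\mu(\eta),s_1(M_\eta),\dots,s_{\hat\nu}(M_\eta)\big)^{\mathrm T}.$$

Using the weighting of Hansen (1982), take $(\hat\theta,\hat\eta)$ to minimize

$$\{\hat T-m(\theta,\eta)\}^{\mathrm T}\hat S^{-1}\{\hat T-m(\theta,\eta)\} \tag{9}$$

to within $n^{-2}$, over real $\theta$ and those $\eta\in H$ with $\nu(M_\eta)=\hat\nu$. If any of these quantities is undefined, give the estimator an arbitrary value.

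## 3. EXTENSION TO DATA WITH COVARIATES

In production analysis the frontier is a function of a vector $W$ of inputs. Suppose that $X=\psi(W)-U+Z$, where $U$ has density $p_{\eta_0}$ and is independent of $(W,Z)$, and $E(Z\mid W)=0$. The conditional distribution of $Z$ may vary with $W$. The regression function is $r=\psi-\mu(\eta_0)$.

Split a sample of size $2n$ into halves. From the first compute any regression estimator $\hat r$. Apply (9) to the residuals $X_i-\hat r(W_i)$ from the second, and put $\hat\psi=\hat r+\mu(\hat\eta)$.

Assume that $U$ and the marginal distribution of $Z$ satisfy the conditions of Theorem 3(a) in Section 5. Assume also that $|\hat r-r|$ is bounded by a constant, and that $E|\hat r(W)-r(W)|\to0$ for an independent $W$. Then $n^{1/2}(\hat\eta-\eta_0)$ has the same limiting distribution as if $r$ were known, and

$$\hat\psi(w)-\psi(w)=\hat r(w)-r(w)+O_p(n^{-1/2}) \tag{10}$$

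uniformly in $w$. See Appendix A.3. No convergence rate is required of $\hat r$, because its error is simply absorbed into the unknown noise.

## 4. NUMERICAL VALUES FOR THE HALF-NORMAL MODEL

The figures in this section come from formulas, not simulation. If $U_0$ is standard half-normal, then $M_0(t)=e^{t^2/2}\operatorname{erfc}(-t/\sqrt2)$. Its zeros are simple, because $M_0'(t)=tM_0(t)+(2/\pi)^{1/2}$. None is purely imaginary, because $\operatorname{Re}M_0(iy)=e^{-y^2/2}$. By the tables of Fettis, Caslin, and Cramer (1973), the pair nearest the imaginary axis is $1.916\pm2.816i$, and the next pair has real part $3.079$. Write $\xi\approx1.916$ for the first real part.

Theorem 5 in Section 5 places the threshold for identification at $a\tau=\xi$, and that for root-$n$ estimation at $a\tau=2\xi$. Suppose that error tails are bounded by a multiple of those of a Laplace distribution. The two thresholds are reached when the standard deviation of that distribution is about $1.22$ and $.61$ times that of $U$.

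Ignorance of the error is costly even when the rate is $n^{-1/2}$. Suppose that $Z$ happens to be normal with variance $\sigma^2$, and that $\Omega$ contains only the first pair of zeros, $t_1/\tau$ and its conjugate. The asymptotic variance of $n^{1/2}(\hat\tau/\tau-1)$ is then approximately

$$\frac{\pi M_0(2\xi)}{4|t_1|^2}\exp(|t_1|^2\sigma^2/\tau^2)\approx209\exp(11.6\,\sigma^2/\tau^2).$$

By Theorem 4, the corresponding variance of $\hat\theta$ cannot be reduced, in the local minimax sense, if $3.84<a\tau<6.15$. Thus the method needs large samples. With little noise and few data, the slightly biased estimator of Hall and Simar may well be preferable.

## 5. THEORETICAL PROPERTIES OF THE ESTIMATORS

We begin with the case where both distributions are nonparametric.

**Theorem 2.** *If $a>\lambda_1$, then there are $C,\kappa>0$, depending only on $a,B,\lambda_0,\lambda_1$, such that*

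$$\sup_{\mathcal P_1}E|\check\theta-\theta|\le Cn^{-\kappa}.$$

*For fixed $B$ we may take $\kappa\to\frac12$ as $a/\lambda_1\to\infty$. If $a<\lambda_1$ and $B$ is sufficiently large, then $\theta$ is not identifiable in $\mathcal P_1$.*

We do not claim that the exponent $\kappa$ given by the proof is optimal.

For parametric families we use two sets of conditions.

$(\mathrm C_1)$ The set $H$ is compact. Each $p_\eta$ has 0 in its support, and distinct values of $\eta$ give distinct distributions. Each $M_\eta$ is entire and of finite order. The function $M_\eta(t)$ is continuous in $(\eta,t)$, and has a jointly continuous $\eta$-gradient $\nabla M_\eta(t)$ in the interior of $H$.

Finite order holds if $P(U>u)\le C\exp(-u^{1+\epsilon})$ for some $\epsilon>0$.

$(\mathrm C_2)$ The point $\eta_0$ is interior to $H$, and (a) $M_{\eta_0}$ does not vanish on $\Gamma$; (b) no other $M_\eta$ has the same zeros in $\Omega$; (c) with $\nu=\nu(M_{\eta_0})$, the map $\eta\mapsto(s_1(M_\eta),\dots,s_\nu(M_\eta))$ has a derivative of rank $k$ at $\eta_0$.

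Put $w(x)=(x-EX,\chi_1(x),\dots,\chi_\nu(x))^{\mathrm T}$ and $S=\operatorname{cov}\{w(X)\}$. Let $J$ be the derivative of $m$, with $\hat\nu=\nu$, at $(\theta_0,\eta_0)$, and define $\Sigma=(J^{\mathrm T}S^{-1}J)^{-1}$.

**Theorem 3.** *Assume $(\mathrm C_1)$.*

*(a) Suppose that $(\mathrm C_2)$ holds, that $E(e^{a|Z|})<\infty$ for some $a>2b$, and that $N$ has no zero in the closure of $\Omega$. Let the $n$th sample come from (1) with parameters $(\theta_n,\eta_n)\to(\theta_0,\eta_0)$ and error $Z_n$, where $Z_n\to Z$ in distribution and $\sup_nE(e^{a|Z_n|})<\infty$. Then $n^{1/2}(\hat\theta-\theta_n,\hat\eta-\eta_n)$ is asymptotically normal with mean 0 and covariance $\Sigma$.*

*(b) For each $\eta_0$ in an open dense subset of the interior of $H$, condition $(\mathrm C_2)$ holds for all sufficiently large rectangles whose boundaries avoid the zeros of $M_{\eta_0}$. In a scale family this is true at every interior point.*

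The conditions on the error in (a) permit errors of any variance. They also hold for every error of sufficiently small but fixed size $\sigma$, in the sense that $E(e^{|Z|/\sigma})\le B$. Indeed, Jensen's inequality then gives

$$|N(t)-1|\le B^{\sigma|t|}-1\qquad\text{for }|t|\le1/\sigma. \tag{11}$$

For lower bounds we ask that the inefficiency density have a jump at the frontier and nowhere else.

$(\mathrm C_3)$ The density $p$ is absolutely continuous on $[0,\infty)$, $p(0)>0$, and $\int_0^\infty e^{xu}|p'(u)|\,du<\infty$ for all real $x$.

Half-normal and truncated normal densities satisfy $(\mathrm C_3)$. Let $G$ denote the distribution of $\theta+Z$, with true value $G_0$. Let $\mathcal V_\epsilon$ be the set of models with $|\eta-\eta_0|<\epsilon$ and $\int e^{a|x|}\,|G-G_0|(dx)<\epsilon$.

**Theorem 4.** *In addition to the conditions of Theorem 3(a), suppose that $p_{\eta_0}$ satisfies $(\mathrm C_3)$, that $\{p_\eta\}$ is differentiable in quadratic mean at $\eta_0$, and that $\Omega$ contains every zero of $M_{\eta_0}$ with $|\operatorname{Re}t|\le a/2$. Let $\zeta$ be standard normal. Then for every $A>0$ and every sequence of estimators $\tilde\theta$,*

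$$\lim_{\epsilon\to0}\,\liminf_{n\to\infty}\,\sup_{\mathcal V_\epsilon}E\min\{n(\tilde\theta-\theta)^2,A\}\ \ge\ E\min(\Sigma_{11}\zeta^2,A).$$

*Equality holds for $\tilde\theta=\hat\theta$, even with $\limsup$ in place of $\liminf$.*

Finally, we allow error tails too heavy for Theorem 3. Let $U=\tau U_0$, where the density of $U_0$ satisfies $(\mathrm C_3)$ and $M_0$ has finite order. Then $M_0$ has at least one zero, and only finitely many in each vertical strip (Appendixes A.4 and A.5). Let $\xi$ be the least value of $|\operatorname{Re}t|$ among the zeros. Assume that $\xi>0$ and that the zeros attaining it are simple, and let $t_1$ be one of them.

Fix $0<\tau_0<\tau_1$ and $a>0$, and put $\alpha=a\tau_0/\xi$. Let $\mathcal P_2$ be the set of models with $\tau\in[\tau_0,\tau_1]$, $|\theta|\le B$, and $P(|Z|>x)\le Be^{-ax}$ for $x\ge0$. When $\alpha>1$ we also require that $|N(t_1/\tau')|\ge1/B$ for all $\tau'\in[\tau_0,\tau_1]$.

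**Theorem 5.** *Let $B$ be sufficiently large. If $\alpha\le1$, then $\theta$ is not identifiable in $\mathcal P_2$. Otherwise*

$$\inf_{\tilde\theta}\,\sup_{\mathcal P_2}E|\tilde\theta-\theta|\asymp\begin{cases}n^{-(1-1/\alpha)}&\text{if }1<\alpha<2,\\ n^{-1/2}&\text{if }\alpha>2.\end{cases}$$

The borderline case $\alpha=2$ is not treated.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that may change from line to line. The transform of an error density $g$ means $\int e^{-tx}g(x)\,dx$.

### A.1 Proof of Theorem 1

The main step turns an analytic function into the transform of a probability density without creating zeros. The idea of making a signed measure positive by convolution appears in Ruzsa and Székely (1988) and in Pomatto, Strack, and Tamuz (2020). Here we must also control the tails and the zeros.

**Lemma 1.** *Let $0<\gamma<\gamma''$. Let $F$ be bounded and analytic on $\mathcal S_{\gamma''}$ and positive on the real axis, with $F(0)=1$. Put*

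$$N_\sigma(t)=\frac{\Gamma\{\sigma(\gamma+t)/2\}\,\Gamma\{\sigma(\gamma-t)/2\}}{\Gamma(\sigma\gamma/2)^2},$$

*where $\Gamma$ here is the gamma function. For all large $\sigma$, the function $N_\sigma(t)e^{t^2}F(t)$ is the transform, on $\mathcal S_\gamma$, of an infinitely differentiable unimodal probability density.*

*Proof.* Define $K(y)=(2\pi i)^{-1}\int_{\operatorname{Re}t=0}e^{ty+t^2}F(t)\,dt$, which is real. Fix $\gamma'\in(\gamma,\gamma'')$. Moving the line of integration to $\operatorname{Re}t=\pm\gamma'$ gives $|K(y)|\le Ce^{-\gamma'|y|}$. By Fourier inversion, $K$ has transform $e^{t^2}F(t)$ on $\mathcal S_{\gamma'}$.

Let $g$ be the density proportional to $\{\cosh(x/\sigma)\}^{-\gamma\sigma}$. By the beta integral its transform is $N_\sigma$. Hence $h=g*K$ is infinitely differentiable, has the stated transform, and integrates to 1.

Put $q(x)=-g'(x)/g(x)=\gamma\tanh(x/\sigma)$. Since $|q|\le\gamma$ and $|q'|\le\gamma/\sigma$,

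$$\frac{g(x-y)}{g(x)}\le e^{\gamma|y|},\qquad\Big|\frac{g(x-y)}{g(x)}-e^{q(x)y}\Big|\le\frac{\gamma y^2}{2\sigma}\,e^{\gamma|y|}.$$

Integrating against $K$ gives, uniformly in $x$,

$$h(x)/g(x)=e^{q(x)^2}F\{-q(x)\}+O(\sigma^{-1}).$$

As $F$ is positive on $[-\gamma,\gamma]$, we have $h/g\ge c$ for large $\sigma$. Thus $h$ is a density.

In the same way, $h'/g=-q\,h/g+O(\sigma^{-1})$ uniformly. So there is a constant $x_0$, not depending on large $\sigma$, such that $h'(x)$ has the sign of $-x$ for $|x|\ge x_0$. Moreover, $g''(z)/g(z)=q(z)^2-q'(z)=-\gamma/\sigma+O(z^2/\sigma^2)$. For $|x|\le x_0$ this gives $h''/g=-(\gamma/\sigma)h/g+O(\sigma^{-2})<0$. Hence $h$ is unimodal. ∎

*(a) implies (b).* By (2) and (4), $M_1=R_bM_2$ on the imaginary axis, where $R_b(t)=e^{t(\theta_1-\theta_2)}N_2(t)/N_1(t)$. This function is analytic and zero-free on $\mathcal S_b$, and is a ratio of bounded analytic functions on each narrower strip. Since $M_2\ne0$ near 0, the functions $R_b$ agree on their common domains. Together they define $R$.

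*(b) implies (a).* Fix $b<\gamma<\gamma''<a$, and write $R=F_1/F_2$ with $F_1,F_2$ bounded and analytic on $\mathcal S_{\gamma''}$. These two functions have the same zeros. A strip is conformally equivalent to a disk, where a bounded analytic function divided by the Blaschke product of its zeros remains bounded (Rudin 1987, thm. 17.9). So we may assume that $F_1$ and $F_2$ are zero-free.

Write $F^*(t)=\overline{F(\bar t)}$. We have $R^*=R$, since this holds on the imaginary axis near 0, and $R(0)=1$. Replace $F_j$ by the square root of $F_jF_j^*$ that is positive on the real axis. This leaves the ratio unchanged. Then rescale so that $F_1(0)=F_2(0)=1$.

By Lemma 1, for a common large $\sigma$ there are variables $V_1$ and $V_2$, with smooth unimodal densities, whose transforms are $N_\sigma e^{t^2}F_2$ and $N_\sigma e^{t^2}F_1$ respectively. Both transforms are zero-free on $\mathcal S_\gamma$. Take $V_j$ independent of $U_j$. Because $M_1F_2=M_2F_1$ on the imaginary axis, $V_1-U_1$ and $V_2-U_2$ have the same characteristic function. Now put $\theta_j=E(V_j)$ and $Z_j=V_j-\theta_j$.

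Finally, suppose that $M_1$ and $M_2$ are finite on $\mathcal S_a$. Then (b) implies (c) by analytic continuation, and (c) implies (b) with $R=M_1/M_2$. ∎

### A.2 Derivation of (6) and Proof of Theorem 2

The function (5) has no zeros off $I$. Its imaginary part has the sign of $\operatorname{Im}t$, and for real $t\notin I$ its integrand has constant sign. Also $M'(t)/\{tM(t)\}=O(|t|^{-2})$ at infinity. Thus $\oint_\Gamma M'/(tM)\,dt=0$ for any simple contour around $[0,\lambda_1]$. If $N$ is analytic and zero-free on and inside $\Gamma$, then $\oint_\Gamma N'/(tN)\,dt=2\pi iN'(0)=0$. Since $L'/L=-\theta+M'/M+N'/N$, formula (6) follows.

One contour serves for all of $\mathcal P_1$. Fix $a'\in(\lambda_1,a)$. By Jensen's inequality $N\ge1$ on $[-a',a']$, and $|N'|\le C$ for $|\operatorname{Re}t|\le a'$. So for some $\delta>0$, the closed rectangle with vertices $\pm a'\pm i\delta$ lies in the disk $|t|<a$, and $|N|\ge\frac12$ on it. Let $\Gamma$ be its boundary. The distributions $Q$ form a weakly compact set, so $|M|\ge c$ on $\Gamma$. Hence $|L|\ge c$ on $\Gamma$, uniformly over $\mathcal P_1$.

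Let $\Delta=\sup_\Gamma|\check L-L|$. If $\Delta\le c/2$, then (6) and integration by parts give

$$\check\theta-\theta=-\frac1{2\pi i}\oint_\Gamma t^{-2}\log(\check L/L)\,dt.$$

In all cases $|\check\theta-\theta|\le2B$. Therefore $|\check\theta-\theta|\le C\Delta$.

Put $\varepsilon=\sup_{|y|\le a}|\check L(iy)-L(iy)|$. Since $E(X^2)\le C$,

$$E\sup_{|y|\le a}|(\hat L-L)(iy)|\le\int_{-a}^aE|(\hat L-L)'(iy)|\,dy\le Cn^{-1/2}.$$

The definition of $\check L$ then gives $E(\varepsilon)\le Cn^{-1/2}$.

We use the two-constants theorem (Ransford 1995, thm. 4.3.7). It states that an analytic function bounded by $C$ on a bounded domain, and by $\varepsilon\le C$ on a part of the boundary with harmonic measure $\omega(t)$, is bounded at $t$ by $\varepsilon^{\omega(t)}C^{1-\omega(t)}$.

Remove from the disk $|t|<a$ its vertical diameter, together with a thin closed neighborhood of $I$ that meets neither $\Gamma$ nor that diameter. On the two remaining components $|\check L-L|\le C$. In each, the harmonic measure of the diameter is positive, and it tends to 1 at interior points of the diameter. It is therefore at least some $2\kappa\in(0,1)$ on $\Gamma$. Hence $\Delta\le C\varepsilon^{2\kappa}$, and Jensen's inequality gives the stated rate.

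When $a/\lambda_1$ is large, take $\Gamma$ instead to be the circle $|t|=(2a\lambda_1)^{1/2}$. By (11) with $\sigma=1/a$, we have $|N|\ge\frac12$ on and inside it. Apply the two-constants theorem in the left and right halves of the annulus $2\lambda_1<|t|<a$. The logarithm maps each half to a rectangle of height $\pi$ and length $\log\{a/(2\lambda_1)\}$. It maps the imaginary axis to the long sides, and $\Gamma$ to the segment midway between the short sides. On that segment the harmonic measure of the long sides tends uniformly to 1 as the length grows. So $\kappa\to\frac12$.

If $a<\lambda_1$, take two exponential distributions with distinct rates in $I$, both exceeding $a$. Their transforms are finite and zero-free on a strip wider than $\mathcal S_a$. By Theorem 1 they are confounded by $\mathcal G_b$ for some $b>a$. Their means differ, and both models lie in $\mathcal P_1$ when $B$ is large. ∎

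### A.3 Proof of Theorem 3(a) and Derivation of (10)

Let $L_n$ be the transform under the $n$th model. The moment bound implies that $L_n\to L$ locally uniformly in $\mathcal S_a$, and likewise for the error transforms. For large $n$, therefore, $|L_n|\ge c$ on $\Gamma$, and the zeros of $L_n$ in $\Omega$ are the $\nu$ zeros of $M_{\eta_n}$.

On the boundary of a slightly larger rectangle inside $\mathcal S_{a/2}$ we have $E|\hat L-L_n|^2\le C/n$. By Cauchy's formula, $\sup_\Gamma|\hat L-L_n|=O_p(n^{-1/2})$. By Rouché's theorem, $P(\hat\nu=\nu)\to1$. Integrating (7) by parts gives, with probability tending to 1,

$$s_j(\hat L)-s_j(L_n)=-\frac j{2\pi i}\oint_\Gamma t^{j-1}\log\Big(1+\frac{\hat L-L_n}{L_n}\Big)dt. \tag{A.1}$$

Expand the logarithm. With $w_n$ denoting the version of $w$ under the $n$th model,

$$\hat T-m(\theta_n,\eta_n)=n^{-1}\sum_iw_n(X_i)+O_p(n^{-1}).$$

Here $w_n(X)$ has mean 0, $w_n\to w$ locally uniformly, and $|w_n(x)|\le Ce^{b|x|}$. Its moments of order $a/b>2$ are thus bounded. By Lyapunov's theorem, $n^{1/2}\{\hat T-m(\theta_n,\eta_n)\}$ is asymptotically normal with covariance $S$. Replacing $L_n$ by $\hat L$ in (8) changes it by at most $O_p(n^{-1/2})e^{b|x|}$. Hence $\hat S\to S$ in probability.

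The matrix $S$ is nonsingular. Suppose that $d_0(x-EX)+\sum_jd_j\chi_j(x)$ vanishes almost surely. It is analytic and $X$ has a density, so it vanishes identically. By the residue theorem, $\sum_jd_j\chi_j$ is a combination of functions $x^le^{-tx}$, where $t\ne0$ runs over the zeros of $L$ in $\Omega$. Linear independence of such functions shows that $d_0=0$ and that $\sum_jjd_jt^{j-1}/L(t)$ has no poles in $\Omega$. The numerator has degree less than $\nu$, so it is 0.

Next we prove consistency. At the true parameter, (9) is $O_p(n^{-1})$. Hence $m(\hat\theta,\hat\eta)\to m(\theta_0,\eta_0)$ in probability. Take any sequence in $H$ along which $\nu(M_\eta)=\nu$ and the first $\nu$ power sums converge to those of $M_{\eta_0}$. By Newton's identities, the zeros in $\Omega$ converge to those of $M_{\eta_0}$. By Hurwitz's theorem, any limit point $\eta'$ gives the same zeros in $\Omega$ as $\eta_0$. By $(\mathrm C_2)$(b), $\eta'=\eta_0$. So $(\hat\theta,\hat\eta)$ is consistent.

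Near $\eta_0$ the count $\nu(M_\eta)$ is constant and $m$ is continuously differentiable, and $J$ has full column rank. The estimation error is therefore $O_p(n^{-1/2})$. Linearizing $m$ in (9) shows that it equals

$$\Sigma J^{\mathrm T}S^{-1}\{\hat T-m(\theta_n,\eta_n)\}+o_p(n^{-1/2}).$$

This proves part (a).

For (10), condition on $\hat r$. The residuals are independent copies of $V_n-U$, where $V_n=\mu(\eta_0)+Z+(r-\hat r)(W)$ is independent of $U$. Every subsequence has a further subsequence along which, almost surely, the conditional distribution of $V_n$ converges to that of $\mu(\eta_0)+Z$. Its exponential moments of order $a$ are bounded. Part (a) gives the limit for $\hat\eta$, and (10) follows because $\mu$ is differentiable. ∎

### A.4 Proof of Theorem 3(b)

**Lemma 2.** *Let two nonnegative variables have 0 in their supports, and have entire transforms of finite order with the same zeros. Then they have the same distribution.*

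*Proof.* By Hadamard's factorization theorem, $M_1=e^PM_2$, where $P$ is a real polynomial with $P(0)=0$. For $x,\epsilon>0$, the value $M_j(-x)$ lies between $e^{-\epsilon x}\Pr(U_j\le\epsilon)$ and 1. So $P(-x)=o(x)$ as $x\to\infty$, and $P=0$. ∎

Suppose that $M_\eta\ne0$ on $\Gamma$, and write $s_\Omega(\eta)$ for the vector of its first $\nu(M_\eta)$ power sums. As in (A.1),

$$v^{\mathrm T}\nabla s_j(M_\eta)=-\frac j{2\pi i}\oint_\Gamma t^{j-1}\,\frac{v^{\mathrm T}\nabla M_\eta}{M_\eta}\,dt. \tag{A.2}$$

The principal parts of $v^{\mathrm T}\nabla M_\eta/M_\eta$ in $\Omega$ sum to a proper rational function with a denominator of degree $\nu=\nu(M_\eta)$. If (A.2) vanishes for $j=1,\dots,\nu$, then this function is $O(|t|^{-\nu-1})$ at infinity, and so is 0. The kernel of the derivative of $s_\Omega$ is therefore

$$\mathcal K_\Omega(\eta)=\{v:\ v^{\mathrm T}\nabla M_\eta/M_\eta\text{ has no pole in }\Omega\}.$$

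These subspaces decrease as $\Omega$ grows. For large $\Omega$ they equal $\mathcal K(\eta)$, the set of $v$ for which the ratio is entire. Put $d(\eta)=\dim\mathcal K(\eta)$.

Given an interior point $\eta_1$, choose $\Omega$ with $\mathcal K_\Omega(\eta_1)=\mathcal K(\eta_1)$. For $\eta$ near $\eta_1$,

$$d(\eta)\le\dim\mathcal K_\Omega(\eta)\le d(\eta_1). \tag{A.3}$$

So the set $\{d=0\}$ is open.

To see that it is dense, let $\eta_1$ minimize $d$ over a given open set, and suppose that $d(\eta_1)>0$. Equality then holds throughout (A.3) near $\eta_1$. By the constant rank theorem there is a nonconstant $C^1$ curve $\eta(u)$ near $\eta_1$ on which $s_\Omega$ is constant. Its velocity lies in $\mathcal K_\Omega\{\eta(u)\}=\mathcal K\{\eta(u)\}$. By (A.2), for *every* rectangle whose boundary avoids the zeros at a given $u$, the power sums are constant near that $u$, and so are the zeros. The order of vanishing of $M_{\eta(u)}$ at each fixed $t$ is thus locally constant in $u$, and hence constant. By Lemma 2 the distribution is constant along the curve, contrary to $(\mathrm C_1)$.

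Let $d(\eta_0)=0$. Then $(\mathrm C_2)$(c) holds for all large rectangles, and for one of them $s_\Omega$ is one-to-one on a neighborhood of $\eta_0$. Suppose that $(\mathrm C_2)$(b) failed for a sequence of rectangles exhausting the plane. The offending values of $\eta$ would eventually lie outside that neighborhood, and would have a limit point $\eta'\ne\eta_0$. By Hurwitz's theorem, $M_{\eta'}$ and $M_{\eta_0}$ would have the same zeros, contrary to Lemma 2 and $(\mathrm C_1)$.

In a scale family, $M_\tau(t)=M_0(\tau t)$. Comparing $U_0$ with the constant 0 in Lemma 2 shows that $M_0$ has a zero. The ratio $tM_0'(\tau t)/M_0(\tau t)$ then has a pole, so $d(\tau)=0$ for every $\tau$. ∎

### A.5 Proof of Theorem 4

Under $(\mathrm C_3)$, integration by parts and the Riemann–Lebesgue lemma give

$$tM(t)\to-p(0)\quad\text{as }|t|\to\infty,\text{ uniformly in each vertical strip.} \tag{A.4}$$

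Each strip therefore contains finitely many zeros. The next lemma is of a classical type (Titchmarsh 1948, sec. 11.2).

**Lemma 3.** *Assume $(\mathrm C_3)$, and let $M$ have no zeros on the lines $|\operatorname{Re}t|=b'$. Suppose that $\int|\varphi(x)|e^{-b'|x|}dx<\infty$ and that $E\varphi(z-U)=0$ for almost all $z$. Then $\varphi$ is almost everywhere a linear combination of the functions $x^le^{-tx}$, where $t$ is a zero of $M$ in $\mathcal S_{b'}$ and $l$ is less than its multiplicity.*

*Proof.* Let $\varphi_+$ and $\varphi_-$ be the restrictions of $\varphi$ to the positive and negative half-lines, and put $\Phi_\pm(t)=\int e^{tx}\varphi_\pm(x)\,dx$. Define $k(z)=E\varphi_+(z-U)=-E\varphi_-(z-U)$. The first expression shows that $e^{-b'z}k(z)$ is integrable, and the second that $e^{b'z}k(z)$ is. So $K(t)=\int e^{tz}k(z)\,dz$ is analytic on $\mathcal S_{b'}$, and bounded and continuous on its closure. It equals $\Phi_+M$ on the left edge and $-\Phi_-M$ on the right edge.

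Let $\rho$ be smooth and compactly supported, and put $\tilde\rho(t)=\int e^{tx}\rho(x)\,dx$. By Fourier inversion,

$$(\rho*\varphi)(x)=\frac1{2\pi i}\Big(\int_{\operatorname{Re}t=-b'}-\int_{\operatorname{Re}t=b'}\Big)e^{-tx}\,\frac{\tilde\rho(t)K(t)}{M(t)}\,dt.$$

By (A.4) and the rapid decay of $\tilde\rho$, the residue theorem applies. It shows that $\rho*\varphi$ lies in the stated finite-dimensional space. That space is closed under local $L_1$ convergence. Now let $\rho$ run through an approximate identity. ∎

Write $M=M_{\eta_0}$. Choose $b'>a/2$ so that all zeros with $|\operatorname{Re}t|\le b'$ lie in $\Omega$, and choose $a'\in(a,2b')$. Let $\Lambda$ be the Laplace distribution with rate $a'$, and put $G_\delta=(1-\delta)G_0+\delta\Lambda$. For small $\delta$ the model $(\eta_0,G_\delta)$ lies in $\mathcal V_{\epsilon/2}$ and satisfies the conditions of Theorem 3(a). Its matrix $\Sigma$ converges to the original one as $\delta\to0$.

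We use the local asymptotic minimax theorem (van der Vaart 1998, thm. 25.21). Suppose that a functional is differentiable along paths whose scores form a linear space, and has a gradient $\varphi_0$ in the closure of that space. Then the local minimax risk, for any symmetric loss nondecreasing in absolute error, is at least the risk of a centered normal variable with variance $E(\varphi_0^2)$. It therefore suffices to show that at $(\eta_0,G_\delta)$ such a gradient is given by the first component $\varphi_0$ of $\Sigma J^{\mathrm T}S^{-1}w$, whose variance is $\Sigma_{11}$.

Let $V$ have distribution $G_\delta$ and transform $L_V$. Consider the paths $u\mapsto(\eta_0+uv,\ G_\delta+uh\,dx)$, where $h$ is bounded and compactly supported and $\int h=0$. Since $G_\delta\ge\delta\Lambda$, we may write $h\,dx=\tilde h\,dG_\delta$ with $\tilde h$ bounded. Let $\dot\ell$ be the score of $p_\eta$. Differentiability in quadratic mean is preserved under measurable maps, with scores replaced by conditional expectations (Bickel, Klaassen, Ritov, and Wellner 1993, prop. A.5.5). So the score of $X=V-U$ is

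$$\ell=E\{v^{\mathrm T}\dot\ell(U)+\tilde h(V)\mid X\}.$$

Along the path, $\theta$ has derivative $\dot\theta=\int xh(x)\,dx$. Expectations of statistics with locally bounded second moments may be differentiated along such paths. Hence $E(X\ell)=\dot\theta-v^{\mathrm T}\nabla\mu$ and, for $t\in\Gamma$,

$$\frac{E(e^{-tX}\ell)}{L(t)}=\frac{v^{\mathrm T}\nabla M(t)}{M(t)}+\frac{\int e^{-tx}h(x)\,dx}{L_V(t)}.$$

The last term is analytic on the closure of $\Omega$. By (8) and (A.2),

$$E\{w(X)\ell\}=J\,(\dot\theta,v^{\mathrm T})^{\mathrm T}. \tag{A.5}$$

It follows that $E(\varphi_0\ell)=\dot\theta$, so $\varphi_0$ is a gradient.

Now let $\varphi(X)$ have mean 0 and finite variance, and be orthogonal to every score. The density of $X$ is at least $ce^{-a'|x|}$, so $\int|\varphi|e^{-b'|x|}dx<\infty$ by the Cauchy–Schwarz inequality. Taking $v=0$ gives $\int h(z)E\varphi(z-U)\,dz=0$ for all $h$. Thus $E\varphi(z-U)$ is almost everywhere constant. By Lemma 3, $\varphi$ minus that constant lies in a space of dimension $\nu$, of which $\chi_1,\dots,\chi_\nu$ is a basis. Taking means shows that the constant is 0.

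Hence $\varphi=d^{\mathrm T}w$ for some vector $d$. Since $(\dot\theta,v)$ is arbitrary, (A.5) gives $J^{\mathrm T}d=0$. Now $E(\varphi\varphi_0)$ is the first component of $\Sigma J^{\mathrm T}d$, and so is 0. Therefore $\varphi_0$ lies in the closure of the space of scores. This proves the lower bound.

If $\hat\theta$ failed to attain it, then its risk would exceed the bound by a fixed amount along some sequence of models in $\mathcal V_{\epsilon_i}$, with $\epsilon_i\to0$ and $n_i\to\infty$. That would contradict Theorem 3(a). ∎

### A.6 Proof of Theorem 5

Write $\mu_0=E(U_0)$, and let $r_n$ denote the rate in the theorem.

*Upper bound.* For $u\in[\tau_0,\tau_1]$ put $D(u)=L(t_1/u)$ and $\hat D(u)=\hat L(t_1/u)$. The zero $t_1$ is simple, and $M_0(xt_1)\ne0$ for $0<x<1$ by the definition of $\xi$. Also $\xi/\tau_0<a$. So there are positive constants $c_1$ and $C_1$, depending only on the class, such that

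$$D(\tau)=0,\qquad|D'(\tau)|\ge c_1,\qquad|D''|\le C_1,\qquad|D(u)|\ge c_1(u-\tau)\ \text{ for }u\ge\tau.$$

Put $\rho=c_1/(4C_1)$. Let $\tilde\tau$ be the largest $u$ with $|\hat D(u)|\le c_1\rho/2$, or $\tau_0$ if there is none. Let $\hat\tau$ minimize $|\hat D|$ over $[\tilde\tau-\rho,\tilde\tau]\cap[\tau_0,\tau_1]$.

Let $\mathcal E$ be the event that $\sup|\hat D-D|\le c_1\rho/2$ and $\sup|\hat D'-D'|\le c_1/4$. On $\mathcal E$ we have $\tau\le\tilde\tau\le\tau+\rho$, and $|\hat D'-D'(\tau)|\le c_1/2$ on the interval of minimization. Consequently, on $\mathcal E$,

$$\tfrac12c_1|\hat\tau-\tau|\le|\hat D(\hat\tau)-\hat D(\tau)|\le2|\hat D(\tau)|.$$

The variable $\hat D(\tau)$ is an average of independent terms with mean 0. Because $P(|X|>x)\le Ce^{-ax}$, the modulus of each term exceeds $y$ with probability at most $Cy^{-\alpha}$. If $\alpha>2$, the variance is bounded. If $\alpha<2$, truncate at $n^{1/\alpha}$, and bound the truncated part in mean square and the remainder in mean. Each contributes $O(n^{1/\alpha-1})$. In both cases $E|\hat D(\tau)|\le Cr_n$.

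To bound $P(\mathcal E^c)$, put $q=\min(2-1/\alpha,\,3/2)$, so that $1<q<\alpha$. Surround the segment $\{t_1/u\}$ by a contour on which $q|\operatorname{Re}t|<a$. For independent real variables $Y_i$ with mean 0 and $1\le q\le2$, we have $E|\sum Y_i|^q\le2\sum E|Y_i|^q$ (von Bahr and Esseen 1965). Applied to real and imaginary parts, this gives $E|\hat L-L|^q\le Cn^{1-q}$ on the contour. Cauchy's formula and Markov's inequality then give $P(\mathcal E^c)\le Cn^{1-q}=Cr_n$. Thus the estimator $\bar X+\hat\tau\mu_0$ has risk $O(r_n)$.

*Lower bound.* Let $g$ be the density with transform $N_0(t)=e^{t^2}a^2/(a^2-t^2)$. It is the convolution of a normal and a Laplace density, and $g(x)\asymp e^{-a|x|}$. For small $\delta>0$ define

$$k_\delta(x)=\frac1{2\pi i}\int_{\operatorname{Re}t=0}e^{tx}N_0(t)\,\frac{M_0\{(\tau_0+\delta)t\}-M_0(\tau_0t)}{M_0(\tau_0t)}\,dt.$$

In any strip the numerator of the fraction is $O(\delta|t|)$. By (A.4), the reciprocal of the denominator is $O(|t|)$ for large $|t|$. Put $\beta=\min(a,\xi/\tau_0)$. The integrand is analytic in $\mathcal S_\beta$. On the edges of that strip it has only finitely many poles, and they are simple, because $M_0$ has no real zeros. Move the line of integration just past these poles, to the left if $x>0$ and to the right if $x<0$. This gives

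$$|k_\delta(x)|\le C\delta e^{-\beta|x|}. \tag{A.6}$$

The transform of $g+k_\delta$ is $N_0(t)M_0\{(\tau_0+\delta)t\}/M_0(\tau_0t)$. Hence $\int k_\delta=0$ and $\int xk_\delta(x)\,dx=-\delta\mu_0$. Describe a model by its scale and the density of $\theta+Z$. By (2), the pair $(\tau_0+\delta,g)$ and the possibly signed pair $(\tau_0,g+k_\delta)$ give the same density for $X$.

If $\alpha\le1$, then $\beta=a$, and (A.6) gives $|k_\delta|\le g/2$ for small $\delta$. Both pairs then belong to $\mathcal P_2$ for large $B$, and their frontiers differ by $\delta\mu_0$. This proves nonidentifiability.

If $\alpha>1$, then $\beta=a/\alpha$. Put $T=a^{-1}\log n$ and $\delta=\epsilon n^{-(1-1/\alpha)}$, where $\epsilon$ is a small constant. Define

$$\tilde k(x)=k_\delta(x)\,1(|x|\le T)+g(x)\int_{|y|>T}k_\delta(y)\,dy.$$

Then $\int\tilde k=0$, and (A.6) gives

$$|\tilde k|\le C\epsilon g,\qquad\int|\tilde k-k_\delta|\le\frac{C\epsilon}n,\qquad\int x\tilde k(x)\,dx=-\delta\mu_0+O(T/n),\qquad\int e^{\beta|x|}|\tilde k(x)|\,dx\to0.$$

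The first and last properties show that $(\tau_0,g+\tilde k)$ belongs to $\mathcal P_2$ for large $B$ and $n$. By the second, the distribution of a sample of size $n$ from this model is within total variation distance $C\epsilon\le\frac12$ of that under $(\tau_0+\delta,g)$. By the third, the two frontiers differ by at least $\delta\mu_0/2$ for large $n$. Le Cam's two-point inequality gives the lower bound $cn^{-(1-1/\alpha)}$.

For $\alpha>2$, compare $g$ with its translate by $n^{-1/2}$, keeping $\tau$ fixed. Since $g$ has finite Fisher information, the same inequality gives the lower bound $cn^{-1/2}$. ∎
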